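\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\par\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\begin{center}
{\Large \textbf{A short proof of the total variation bound for polynomial variations of stationary Gaussian processes}}\\[8pt]
Claude. Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract:} Es-Sebaiy and Viens bound the distance to normality of an even polynomial variation of a stationary Gaussian sequence in terms of the fourth cumulant of its quadratic variation. We derive a stronger bound from Stein's inequality, one integration by parts, and two applications of the Poincar\'e inequality in $\mathbb{R}^n$. We also show that the original statement needs a nonzero second Hermite coefficient, a hypothesis which its proof uses tacitly.

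\section{Introduction}

Rates in central limit theorems for nonlinear functions of Gaussian sequences are usually obtained on Wiener space, by estimating sums of products of covariances over four or more indices. This note shows that the main theorem of Es-Sebaiy and Viens \cite{EV} can be proved with much less. The correlation matrix is kept whole, and it enters only through its largest eigenvalue and the sum of the squares of its entries.

\subsection{Context and main idea}

Let $Z$ be a centered stationary Gaussian sequence with covariance $r_Z$, and let $f_q$ be an even polynomial of degree $q$. Write $F_{f_q,n}(Z)$ for the standardized version of $\sum_{i=0}^{n-1}f_q(Z_i)$. With $f_2(x)=x^2$ and $N\sim\mathcal N(0,1)$, Theorem 4 of \cite{EV} asserts that
\begin{equation}\label{EVbound}
d_{TV}\left(F_{f_q,n}(Z),N\right)\leq C\sqrt{\sqrt{\kappa_4(F_{f_2,n}(Z))}+\kappa_4(F_{f_2,n}(Z))},
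\end{equation}
where $C$ depends only on $f_q$ and $r_Z(0)$. It also bounds the fourth cumulant $\kappa_4$ in terms of $r_Z$. No decay of $r_Z$ is assumed. Three lines of work bear on this result.

\begin{itemize}
\item \emph{Chaos expansions.} The proof in \cite{EV} writes $F_{f_q,n}(Z)$ as a sum of multiple Wiener integrals and applies the Malliavin--Stein bound. It then treats each chaos and each pair of chaoses by contraction estimates, of the kind developed in \cite{NPP}, and compares all the contractions with the quadratic one.

\item \emph{Second order Poincar\'e inequalities.} Following Stein's method by the Poincar\'e inequality is an idea of Chatterjee \cite{C}. It was extended to Wiener space in \cite{NPR,V}, and applied there to stationary processes with integrable covariance. These inequalities call for moment estimates on the operator norm, or on a contraction, of a random Hessian.

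\item \emph{The Hermite shift.} The closest works to ours are those of Nualart and Zhou \cite{NZ} and of Nourdin, Peccati and Yang \cite{NPY}; see also \cite{KN,NNP}. They reduce the problem to the variance of an explicit bilinear form $T$, through an identity which \cite{NPY} attributes to Jaramillo and Nualart. That variance is bounded by sums over four indices, which are estimated with further integrations by parts and the inequalities of Gebelein or Brascamp--Lieb. The results cover functions of low regularity, and some are sharper than (\ref{EVbound}) for power-law covariances. They are expressed through $\ell^p$ norms of $r_Z$ in the Breuer--Major setting, rather than through $\kappa_4$ for an arbitrary $r_Z$.
\end{itemize}

We use the same $T$ and, as in \cite[(4.2)]{NZ}, apply the Poincar\'e inequality to it. The simplification comes next. Each partial derivative of $T$ contains two \emph{centered} weighted sums, and we apply the Poincar\'e inequality to those sums instead of expanding them. This ends the proof. Iterating such inequalities is a familiar device in concentration of measure, see for instance \cite{AW}. Here it removes the need for Malliavin operators, product formulas, contractions and hypercontractivity.

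\subsection{Summary of results}

Let $R$ be the correlation matrix of $(Z_0,\dots,Z_{n-1})$, let $\Lambda$ be its largest eigenvalue, and let $d_2$ be the second Hermite coefficient of $f_q$, defined in (\ref{fq}).

\begin{itemize}
\item If $d_2\neq0$, then for every $Z$ and every $n$,
\[
d_{TV}\left(F_{f_q,n}(Z),N\right)\leq C\,\frac{\Lambda}{\sqrt{\tr R^2}}\leq C\,\kappa_4(F_{f_2,n}(Z))^{1/4},
\]
with an explicit $C$ depending only on $f_q$ and $r_Z(0)$. This is part of Theorem \ref{main}, which gives every assertion of \cite[Theorem 4]{EV} for such $f_q$.

\item The hypothesis $d_2\neq0$ is not printed in \cite[Theorem 4]{EV}. It is used at the end of the proof there, when the variance of the $f_q$-variation is replaced in a denominator by that of the quadratic variation.
\begin{itemize}
\item It cannot be removed. For \emph{every} $f_q$ with $d_2=0$, there is a process $Z$ for which (\ref{EVbound}) fails whatever the constant (Proposition \ref{counter}). Our proof thus covers exactly the polynomials for which the statement is true.
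\item If $\sum_j r_Z(j)^2<\infty$, Theorem \ref{main} gives (\ref{EVbound}) for $d_2=0$ as well, with a constant involving this sum.
\end{itemize}
\end{itemize}

Section \ref{tools} lists the classical facts we need. Section \ref{variations} contains the theorem, its proof and some examples. The counterexample, on which the proof does not depend, is built in the Appendix (Section \ref{appendix}).

\section{Elements of Gaussian analysis in $\mathbb{R}^n$}\label{tools}

We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$, and $d_{TV}(F,N)=\sup_A|P[F\in A]-P[N\in A]|$, where $A$ ranges over Borel sets. For centered $Y$, we set $\kappa_4(Y)=E[Y^4]-3E[Y^2]^2$.

Let $X$ be a centered Gaussian vector in $\mathbb{R}^n$ whose covariance matrix $R$, possibly singular, has unit diagonal and largest eigenvalue $\Lambda$. If $W=\Phi(X)$, where $\Phi$ is $C^1$ and $\Phi,\nabla\Phi$ grow at most polynomially, we write $\partial_jW$ for $(\partial_j\Phi)(X)$. We use four textbook facts, for which \cite{NP} is a general reference.

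\begin{itemize}
\item \emph{Hermite polynomials.} They are defined by $e^{sx-s^2/2}=\sum_kH_k(x)s^k/k!$. They satisfy $H_{k+1}=xH_k-H_k'$ and $E[H_k(X_i)H_l(X_j)]=k!\,R_{ij}^k\mathbf 1_{k=l}$.

\item \emph{Stein's inequality} (see \cite[(2.13)]{NNP} for this form). For integrable $F$,
\begin{equation}\label{stein}
d_{TV}(F,N)\leq\sup\left\{\left|E[\varphi'(F)-F\varphi(F)]\right| : \varphi\in C^1(\mathbb R)\text{ bounded},\ |\varphi'|\leq2\right\}.
\end{equation}

\item \emph{Integration by parts.}
\begin{equation}\label{ibp}
E[X_iW]=\sum_jR_{ij}E[\partial_jW].
\end{equation}

\item \emph{The Poincar\'e inequality.}
\begin{equation}\label{P2}
\Var W\leq\Lambda\sum_j\|\partial_jW\|_2^2 .
\end{equation}
\end{itemize}

The last two follow from the case of a standard Gaussian vector $G$ by writing $X=R^{1/2}G$. Inequality (\ref{P2}) has a well-known $L^4$ form (compare \cite[Proposition 3.1]{NPR}): if $E[W]=0$, then
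\begin{equation}\label{P4}
\|W\|_4^2\leq5\Lambda\sum_j\|\partial_jW\|_4^2 .
\end{equation}
Indeed, applying (\ref{P2}) to $W$ and to $W^2$, and then the Cauchy--Schwarz inequality,
\begin{align*}
\|W\|_4^4&=\|W\|_2^2\Var W+\Var(W^2)\\
&\leq\Lambda\sum_j\left(\|W\|_2^2\|\partial_jW\|_2^2+4\|W\partial_jW\|_2^2\right)
\leq5\Lambda\|W\|_4^2\sum_j\|\partial_jW\|_4^2 .
\end{align*}

\section{Polynomial variations of stationary Gaussian processes}\label{variations}

\subsection{Notation and basic identities}

Let $Z=(Z_k)_{k\in\mathbb Z}$ be centered, stationary and Gaussian, with $r_Z(k)=E[Z_0Z_k]$ and $r_Z(0)>0$. Put $X_k=Z_k/\sqrt{r_Z(0)}$ and $\rho=r_Z/r_Z(0)$. We apply Section \ref{tools} to $X=(X_0,\dots,X_{n-1})$, so that $R_{ij}=\rho(i-j)$. Any even polynomial of degree $q\geq2$ can be written
\begin{equation}\label{fq}
f_q(x)=\sum_{k=0}^{q/2}d_{2k}H_{2k}\Big(\frac{x}{\sqrt{r_Z(0)}}\Big),\qquad d_q\neq0 .
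\end{equation}
We associate with it
\[
f:=\sum_{k=1}^{q/2}d_{2k}H_{2k},\qquad g:=\sum_{k=1}^{q/2}d_{2k}H_{2k-1},\qquad a:=\|f''(N)\|_4,\qquad b:=\|g'(N)\|_4 .
\]
These depend only on $f_q$ and $r_Z(0)$. Note that $f(x)=xg(x)-g'(x)$, and that $f'$ and $g$ are odd. The variables of interest are
\[
S:=\sum_{i=0}^{n-1}\left(f_q(Z_i)-E[f_q(Z_0)]\right)=\sum_{i=0}^{n-1}f(X_i),\qquad
U_{f_q,n}(Z):=\frac{S}{\sqrt n},\qquad F_{f_q,n}(Z):=\frac S\sigma,
\]
where
\begin{equation}\label{variance}
\sigma^2:=E[S^2]=\sum_{k=1}^{q/2}(2k)!\,d_{2k}^2\sum_{i,j}R_{ij}^{2k}>0 .
\end{equation}

For $f_2(x)=x^2$ we have $S=r_Z(0)\sum_i(X_i^2-1)$. Diagonalizing $R$, the sum $\sum_i(X_i^2-1)$ has the law of $\sum_j\lambda_j(N_j^2-1)$, where the $\lambda_j$ are the eigenvalues of $R$ and the $N_j$ are independent copies of $N$. Since $N^2-1$ has variance $2$ and fourth cumulant $48$,
\begin{equation}\label{cumulants}
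\kappa_4(U_{f_2,n}(Z))=\frac{48\,r_Z(0)^4}{n^2}\tr R^4,\qquad
\kappa_4(F_{f_2,n}(Z))=\frac{12\tr R^4}{(\tr R^2)^2}.
\end{equation}

\subsection{Asymptotic distribution}

\begin{theorem}\label{main}
Let $Z$ and $f_q$ be as above, and let $n\geq1$.

1) With no further assumption,
\begin{equation}\label{mainbound}
d_{TV}\left(F_{f_q,n}(Z),N\right)\leq9ab\,\frac{\Lambda\sqrt{\tr R^2}}{\sigma^2}
\leq6ab\,\frac{\tr R^2}{\sigma^2}\,\kappa_4(F_{f_2,n}(Z))^{1/4}.
\end{equation}

2) If $d_2\neq0$, then (\ref{EVbound}) holds with $C=3ab/d_2^2$. If $\sum_{j\in\mathbb Z}\rho(j)^2<\infty$, then for any value of $d_2$ it holds with $C=6ab\sum_{j\in\mathbb Z}\rho(j)^2/\Var f_q(Z_0)$. In both cases, $\kappa_4(F_{f_2,n}(Z))\to0$ implies that $F_{f_q,n}(Z)\to N$ in total variation.

3) The fourth cumulant satisfies
\[
\kappa_4(F_{f_2,n}(Z))=\frac{\kappa_4(U_{f_2,n}(Z))}{\big(E[U_{f_2,n}^2(Z)]\big)^2}
\leq\frac{48\big(\sum_{|j|<n}|r_Z(j)|^{4/3}\big)^3}{n\big(E[U_{f_2,n}^2(Z)]\big)^2}.
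\]
\end{theorem}

\begin{proof}
Write $F=S/\sigma$, and let $\varphi$ be $C^1$ with bounded derivative. Apply (\ref{ibp}) to $W=g(X_i)\varphi(F)$ and sum over $i$. Since $f=xg-g'$ and $R_{ii}=1$, this gives
\[
E[F\varphi(F)]=\sigma^{-2}E[T\varphi'(F)],\qquad\text{where}\quad T:=\sum_{i,j}R_{ij}\,g(X_i)f'(X_j).
\]
The choice $\varphi(x)=x$ shows that $E[T]=\sigma^2$. Hence, by (\ref{stein}),
\begin{equation}\label{reduction}
d_{TV}(F,N)\leq2\sigma^{-2}\sqrt{\Var T}.
\end{equation}
The partial derivatives of $T$ are
\[
\partial_iT=g'(X_i)A_i+f''(X_i)B_i,\qquad A_i:=\sum_jR_{ij}f'(X_j),\quad B_i:=\sum_jR_{ij}\,g(X_j).
\]
The sums $A_i$ and $B_i$ are centered because $f'$ and $g$ are odd, so (\ref{P4}) yields
\[
\|A_i\|_4^2\leq5\Lambda a^2\sum_jR_{ij}^2,\qquad \|B_i\|_4^2\leq5\Lambda b^2\sum_jR_{ij}^2 .
\]
By (\ref{P2}) and the Cauchy--Schwarz inequality,
\[
\Var T\leq\Lambda\sum_i\left(b\|A_i\|_4+a\|B_i\|_4\right)^2\leq20\,a^2b^2\Lambda^2\tr R^2 .
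\]
As $2\sqrt{20}<9$, this and (\ref{reduction}) give the first inequality in (\ref{mainbound}). The second follows from $\Lambda^4\leq\tr R^4$, (\ref{cumulants}) and $9\cdot12^{-1/4}<6$. This proves point (1).

All the terms in (\ref{variance}) are nonnegative. Those with $k=1$ give $\sigma^2\geq2d_2^2\tr R^2$. Those with $i=j$ give $\sigma^2\geq n\Var f_q(Z_0)$, while $\tr R^2\leq n\sum_j\rho(j)^2$. Inserting either bound in (\ref{mainbound}) proves point (2).

Point (3) is the estimate of \cite[Proposition 6.4]{BBNP}, and we recall the usual argument. Let $h(j)=|\rho(j)|\mathbf 1_{|j|<n}$. Then $|(R^2)_{ij}|\leq(h*h)(i-j)$, so by Young's convolution inequality
\[
\tr R^4=\sum_{i,j}\big((R^2)_{ij}\big)^2\leq n\|h*h\|_{\ell^2}^2\leq n\|h\|_{\ell^{4/3}}^4=n\Big(\sum_{|j|<n}|\rho(j)|^{4/3}\Big)^3 .
\]
We conclude by (\ref{cumulants}) and the homogeneity of $\kappa_4$.
\end{proof}

\begin{remark}
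The proof of (\ref{mainbound}) does not use stationarity. It applies to every centered Gaussian vector with unit variances.
\end{remark}

The next result shows that, when $d_2=0$, some restriction on $Z$ is unavoidable in point (2).

\begin{proposition}\label{counter}
Fix $r_Z(0)>0$ and a polynomial (\ref{fq}) with $d_2=0$. There is a centered stationary Gaussian sequence $Z$ with this variance such that $\kappa_4(F_{f_2,n}(Z))\to0$, while $F_{f_q,n}(Z)$ does not converge in law to $N$. In particular (\ref{EVbound}) fails, even if $C$ may depend on the whole law of $Z$.
\end{proposition}

\begin{proof}
The construction is given in Section \ref{appendix}.
\end{proof}

\subsection{Examples}

Since $2d_2=E[f''(N)]=r_Z(0)E[f_q''(Z_0)]$, the condition $d_2\neq0$ is easy to check for the two families studied in \cite{EV}.

\begin{itemize}
\item \emph{Power variation.} For $f_q(x)=x^q$ we always have $d_2>0$.
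\item \emph{Hermite variation.} For $f_q=H_q$, the coefficient $d_2$ is a positive multiple of $(r_Z(0)-1)^{q/2-1}$. It vanishes only when $q\geq4$ and $r_Z(0)=1$.
\end{itemize}

The first bound in (\ref{mainbound}) can be much smaller than (\ref{EVbound}). If $Z$ has a bounded spectral density, then $\Lambda$ is bounded in $n$. Since $\tr R^2\leq n\Lambda$ and $\sigma^2\geq n\Var f_q(Z_0)$, we obtain the rate $n^{-1/2}$ for every $f_q$, whereas (\ref{EVbound}) gives $n^{-1/4}$. For summable covariances the rate $n^{-1/2}$ is already in \cite{NZ,NPY}.

\section{Appendix}\label{appendix}

This section serves only to prove Proposition \ref{counter}. We first treat finite trigonometric sums, and then split their frequencies repeatedly. Both steps have classical models. Hermite polynomials arise as limits of symmetric statistics \cite{DM}, and a non-Gaussian limit for a fourth-order functional of trigonometric sums appears in \cite{MPRW}. Spectral measures built from rationally independent frequencies are standard in ergodic theory \cite{CFS}.

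Let $\eta_1,\eta_2,\dots$ be independent standard exponential variables. For a polynomial $P$, set
\[
M_m(P):=\frac1{(2\pi)^m}\int_{[0,2\pi]^m}P\Big(\sum_{j=1}^m\sqrt{2\eta_j/m}\,\cos t_j\Big)\,dt .
\]

\begin{lemma}\label{hermitelimit}
For every $p\geq1$, $m^{p/2}M_m(H_{2p})$ converges in law to $\frac{(2p)!}{2^pp!}H_p(N)$ as $m\to\infty$.
\end{lemma}

\begin{proof}
Let $I(x)=\frac1{2\pi}\int_0^{2\pi}e^{x\cos t}dt$. Near $0$ we have $\log I(x)=x^2/4-x^4/64+\sum_{k\geq3}c_kx^{2k}$ for some constants $c_k$. The generating function of the Hermite polynomials gives
\[
\sum_{k\geq0}M_m(H_k)\frac{s^k}{k!}=e^{-s^2/2}\prod_{j=1}^mI\Big(s\sqrt{2\eta_j/m}\Big),
\]
which is even in $s$. Substituting $s^2=2u\sqrt m$, we get the identity of power series in $u$
\[
\sum_{p\geq0}\frac{2^pm^{p/2}M_m(H_{2p})}{(2p)!}u^p
=\exp\Big(\frac u{\sqrt m}\sum_{j=1}^m(\eta_j-1)-\frac{u^2}{4m}\sum_{j=1}^m\eta_j^2+\sum_{k\geq3}\frac{c_k(4u)^k}{m^{k/2}}\sum_{j=1}^m\eta_j^k\Big).
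\]
In the exponent, the coefficient of $u$ tends in law to $N$. By the law of large numbers, the coefficient of $u^2$ tends almost surely to $-1/2$, and each of the others to $0$. The coefficient of $u^p$ on the left is a fixed polynomial in the first $p$ of these. By Slutsky's lemma it tends in law to the coefficient of $u^p$ in $e^{uN-u^2/2}$, which is $H_p(N)/p!$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{counter}]
It suffices to construct the correlation function $\rho$. We write $R_n$, $\Lambda_n$ and $F_n=F_{f_q,n}(Z)$ to display the dependence on $n$. Let $d_L$ be the L\'evy distance, which metrizes convergence in law.

\emph{Step 1: a non-Gaussian limit.} Let $l$ be the least positive integer with $d_{2l}\neq0$, so that $l\geq2$. By Lemma \ref{hermitelimit}, $m^{l/2}M_m(f)$ converges in law to a nonzero multiple of $H_l(N)$. This limit is neither constant nor Gaussian, because $E\exp(\delta H_l(N)^2)=\infty$ for all $\delta>0$. By the convergence of types theorem, two non-constant limits in law of positive rescalings of one sequence differ only by a scale factor. Hence no subsequence of $M_m(f)/\|M_m(f)\|_2$ tends in law to $N$, and there are $\varepsilon>0$ and $m_0$ such that
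\begin{equation}\label{far}
d_L\left(M_m(f)/\|M_m(f)\|_2,\,N\right)>\varepsilon\qquad\text{for all }m\geq m_0 .
\end{equation}

\emph{Step 2: finitely many frequencies.} Let $m\geq m_0$ and $\theta\in\mathbb R^m$. Take independent phases $\omega_j$, uniform on $[0,2\pi]$ and independent of the $\eta_j$. Each vector $\sqrt{2\eta_j}(\cos\omega_j,\sin\omega_j)$ is standard Gaussian, so
\[
X_k=\sum_{j=1}^m\sqrt{2\eta_j/m}\,\cos(k\theta_j+\omega_j)
\]
is a stationary Gaussian sequence, with covariance $\rho_\theta(k)=\frac1m\sum_j\cos(k\theta_j)$. Its correlation matrix is
\[
R_n=\frac1{2m}\sum_{j=1}^m\left(w_{\theta_j}w_{\theta_j}^*+w_{-\theta_j}w_{-\theta_j}^*\right),\qquad w_\alpha:=(e^{\mathrm ik\alpha})_{0\leq k<n}.
\]
This matrix has trace $n$ and rank at most $2m$, so $\tr R_n^2\geq n^2/(2m)$ for all $n$.

Call $\theta$ \emph{generic} if $\theta_1,\dots,\theta_m,\pi$ are linearly independent over $\mathbb Q$; such vectors are dense. For generic $\theta$, the Gram matrix of the $2m$ vectors $w_{\pm\theta_j}/\sqrt n$ tends to the identity, so $\Lambda_n/n\to1/(2m)$. Moreover $(k\theta)_{k\geq0}$ is equidistributed on the torus by Weyl's theorem, so $\frac1n\sum_{k<n}f(X_k)\to M_m(f)$ almost surely. These averages are dominated by a polynomial in $\sum_j\sqrt{\eta_j}$, so the convergence also holds in $L^2(\Omega)$. Thus $F_n\to M_m(f)/\|M_m(f)\|_2$. In view of (\ref{far}), for every large enough integer $\nu$, the function $\rho_\theta$ has the property
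\[
\mathcal P(m,\nu):\qquad d_L(F_\nu,N)>\varepsilon,\qquad\Lambda_\nu<\frac\nu m,\qquad\tr R_n^2>\frac{n^2}{4m}\quad\text{for }1\leq n\leq\nu .
\]
These are finitely many strict inequalities between continuous functions of $\rho(1),\dots,\rho(\nu-1)$.

\emph{Step 3: splitting the frequencies.} Let $m_s=2^sm_0$ for $s\geq0$. We choose generic vectors $\theta^s\in\mathbb R^{m_s}$ and integers $\nu_0<\nu_1<\cdots$ such that $\rho_{\theta^s}$ satisfies $\mathcal P(m_t,\nu_t)$ for all $t\leq s$. Step 2 provides $\theta^0$ and $\nu_0$. Given $\theta^s$, the doubled vector $(\theta^s,\theta^s)\in\mathbb R^{m_{s+1}}$ defines the same correlation function as $\theta^s$. A generic $\theta^{s+1}$ close enough to it therefore keeps the properties already obtained, and Step 2 provides $\nu_{s+1}$.

Since $|\rho_{\theta^s}|\leq1$, a subsequence of $(\rho_{\theta^s})$ converges pointwise. Its limit $\rho$ is nonnegative definite with $\rho(0)=1$, and satisfies every $\mathcal P(m_s,\nu_s)$ with non-strict inequalities. Let $Z$ have covariance $r_Z(0)\rho$. Then $d_L(F_{\nu_s},N)\geq\varepsilon$ for all $s$, so $F_n$ does not converge in law to $N$.

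Finally, let $\nu_s\leq n\leq\nu_{s+1}$. Cut a linear combination of $X_0,\dots,X_{n-1}$ into $\lceil n/\nu_s\rceil$ blocks of at most $\nu_s$ consecutive terms. Bounding its variance by the Cauchy--Schwarz inequality and stationarity, we get $\Lambda_n\leq\lceil n/\nu_s\rceil\Lambda_{\nu_s}\leq2n/m_s$. On the other hand, $\mathcal P(m_{s+1},\nu_{s+1})$ gives $\tr R_n^2\geq n^2/(8m_s)$. By (\ref{cumulants}),
\[
\kappa_4(F_{f_2,n}(Z))\leq\frac{12\Lambda_n^2}{\tr R_n^2}\leq\frac{384}{m_s},
\]
which tends to $0$ as $n\to\infty$.
\end{proof}

\end{document}
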